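\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Cr}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\vol}{vol}

\title{Regularity and Convergence of Homotopy Paths for Eigenvector-Dependent Nonlinear Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite difference discretization of the Gross--Pitaevskii equation leads to the problem $Dx+\beta x^3=\lambda x$, $|x|=1$, with $D$ real symmetric of order $N$. Zhang and Huo proved that a randomly perturbed homotopy for this problem has regular and bounded paths in one and two dimensions. We prove this for every irreducible $D$, with only the diagonal perturbed. In one dimension all $N$ paths reach the target and keep their order. On two dimensional grids of size at least $5\times3$, for every $\beta\ne0$, two paths miss the target for an open set of perturbations. We therefore construct a second real homotopy, with one path for each $p=0,\dots,N-1$. For every $D$ and all but finitely many $\beta$, with probability one, the $p$-th path is regular, reaches every integer parameter value $L$, and for large $L$ yields a vector within $Ce^{-aL}$ of an eigenvector of Morse index exactly $p$. This gives $N$ distinct eigenpairs. A weaker concentration result holds for all $\beta$. The constants depend on the problem, and no complexity bound is claimed.
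\end{abstract}

{\bf Key Words} eigenvector-dependent nonlinear eigenvalue problem, Gross--Pitaevskii equation, homotopy continuation, Morse index

{\bf Subject Classification (AMS):} 65H17, 65H20, 65N25, 58E05

\section{Introduction}

The subject of this paper is the computation of many real eigenpairs of the discretized Gross--Pitaevskii equation. Real stationary states of a Bose--Einstein condensate in a trap $V$ satisfy
\begin{equation}\label{gpe}
-\tfrac12\Delta\phi+V\phi+\beta_0\phi^3=\lambda\phi\ \text{ in }\Omega,\qquad \phi|_{\partial\Omega}=0,\qquad \int_\Omega\phi^2=1;
\end{equation}
see \cite{BC}. After discretization and scaling, \eqref{gpe} becomes
\begin{equation}\label{P}
Dx+\beta x^3=\lambda x,\qquad x^\T x=1,
\end{equation}
where $D$ is a real symmetric $N\times N$ matrix and powers of vectors are taken entrywise. The ground state minimizes an energy on the unit sphere. The excited states are the other critical points, and they are classified by their Morse index.

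Several methods aim at a critical point of given index. Liu, Xie and Yuan \cite{LXY} proposed a constrained gentlest ascent dynamics for \eqref{gpe} and proved local convergence of an idealized version. Levitt and Ortner \cite{LO} showed that dynamics of this type can cycle. Su et al.\ \cite{Su} proved, under a Morse--Smale assumption, that an improved saddle dynamics has trajectories connecting the critical points. Recent work includes a second order method whose fixed points are the critical points of a given index \cite{DS}, and a convergent optimization method on generalized Nehari manifolds, under structural assumptions \cite{Neh}. Chen and Mehta \cite{CM} deform a quadratic function of given index into the energy, and obtain a critical point provided that the path reaches the target.

The closest work is that of Zhang and Huo \cite{ZH}, who introduced the homotopy
\begin{equation}\label{H}
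H(x,\lambda,t)=\begin{pmatrix}(1-t)Ax+Dx+t\beta x^3-\lambda x\\ \frac12(1-x^\T x)\end{pmatrix}=0 .
\end{equation}
In one dimension their $A$ is a random diagonal matrix. On an $m\times n$ grid with $m\ge n\ge6$ it is block diagonal with random tridiagonal blocks, or pentadiagonal. Their main theorem states that, almost surely, $0$ is a regular value of $H$ for $t<1$ and the paths are bounded. It does not say that a path reaches $t=1$, or that different paths lead to different eigenpairs. They observed numerically that the paths preserve the order of the eigenvalues, and left this unproved.

Our main contribution is to pass from regularity to convergence. We prove the following.
\begin{enumerate}[(1)]
\item For every irreducible $D$, a random \emph{diagonal} $A$ makes the paths of \eqref{H} regular and of finite length (Theorem \ref{reg}). This covers all dimensions and grid sizes.
\item In one dimension all $N$ paths then reach $t=1$, at distinct eigenpairs. Along the $k$-th path, $\lambda$ remains the $k$-th eigenvalue of the matrix frozen at the current vector (Theorem \ref{oneD}).
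\item On every grid of size at least $5\times3$, for every potential and every $\beta\neq0$, two paths of \eqref{H} join each other and miss $t=1$ for an open set of $A$ (Theorem \ref{loss}).
\item A new homotopy has no such defect. For every symmetric $D$, all but finitely many $\beta$, and each $p\in\{0,\dots,N-1\}$, a single path with an explicit starting point almost surely yields approximations of eigenvectors of Morse index exactly $p$. The error is exponentially small in the homotopy parameter (Theorem \ref{main}).
\end{enumerate}
The existence of $N$ eigenpairs is classical Lusternik--Schnirelmann theory; the point of (4) is that path following finds them. The number $N$ cannot be increased in general. Indeed, if $D$ has simple eigenvalues and $|\beta|$ is small, \eqref{P} has exactly $N$ eigenpairs up to sign.

The new homotopy follows descent orbits which start in a subspace of dimension $p+1$ and end in a subspace of codimension $p$. Its parameter is the number of descent steps. It is motivated by a theorem of Harvey and Lawson \cite{HL}: for suitable Morse--Smale gradient flows, the graph of the flow converges to a sum of products of stable and unstable manifolds. We assume no Morse--Smale condition. Instead we randomize the steps and estimate the expected number of orbits that linger at a wrong index. The tools are the probability-one principle \cite{CMY}, the {\L}ojasiewicz length estimate \cite{Lo,AMA}, a version of the Bowen--Ruelle volume lemma \cite{BR}, and Crofton's formula \cite{Ho}. The case $p=0$ is akin to the known fact that randomly started gradient descent avoids strict saddles \cite{Lee}.

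Section 2 describes the discrete problem and proves that its solutions are nondegenerate for all but finitely many $\beta$. Section 3 analyses the two homotopies. Section 4 states the algorithm, and Section 5 concludes.

\section{Discretizations of the nonlinear eigenvalue problem}

\subsection{Finite difference discretizations}

Central differences on a rectangular grid with $N$ inner points turn \eqref{gpe} into $D\varphi+\beta_0\varphi^3=\lambda\varphi$, $h\varphi^\T\varphi=1$, where $h$ is the volume of a cell. Putting $x=\sqrt h\,\varphi$ and $\beta=\beta_0/h$ gives \eqref{P}. The \emph{graph} of $D$ joins $i\ne j$ when $D_{ij}\neq0$. Here it is the grid itself. It is connected, that is, $D$ is irreducible.

From now on $D$ is any real symmetric matrix of order $N\ge2$, and $\beta\in\R$. Let $\Sp$ be the unit sphere of $\R^N$, of dimension $d=N-1$, with geodesic distance $\dist$ and normalized volume $\vol$. For $x\in\Sp$ put $\Pi_x=I-xx^\T$ and
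\begin{gather*}
E(x)=\tfrac12x^\T Dx+\tfrac\beta4\textstyle\sum_i x_i^4,\qquad \lambda(x)=x^\T(Dx+\beta x^3),\\
g(x)=Dx+\beta x^3-\lambda(x)x,\qquad Q(x)=\Pi_x\big(D+3\beta\diag(x^2)-\lambda(x)I\big)\Pi_x .
\end{gather*}
The residual $g(x)$ is the gradient of $E$ on $\Sp$, and $Q(x)|_{x^\perp}$ is its Hessian. The eigenvectors of \eqref{P} form the compact set $\Cr=\{x\in\Sp:g(x)=0\}$.

\begin{definition}
For $c\in\Cr$, the Morse index $\ind c$ and the nullity $\nul c$ are the numbers of negative and of zero eigenvalues of $Q(c)|_{c^\perp}$. We call $c$ nondegenerate if $\nul c=0$. For $0\le p\le d$ let
\[
\Cr_p=\{c\in\Cr:\ \ind c\le p\le\ind c+\nul c\}.
\]
\end{definition}

\subsection{Nondegeneracy of the solutions}

The next proof is an elimination argument based on the diagonal tensor, in the spirit of \cite{CS}.

\begin{theorem}\label{nondeg}
For every real symmetric $D$ and all but finitely many $\beta$, every eigenvector of \eqref{P} is nondegenerate.
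\end{theorem}

\begin{proof}
For $[a:b]\in\mathbb{CP}^1$ and $z\in\mathbb C^N$ let $f(z)=a(z^\T z)Dz+bz^3$. Consider the pairs $([z],[a:b])$ at which the map $z\mapsto z\wedge f(z)$ vanishes and has a derivative of rank at most $N-2$. They form a projective variety. Its projection $\Sigma$ to $\mathbb{CP}^1$ is therefore algebraic, so it is finite or all of $\mathbb{CP}^1$. If $f(z)=\mu z$, the derivative is
\begin{equation}\label{der}
v\mapsto z\wedge(f'(z)-\mu I)v .
\end{equation}
At $[0:1]$, the equation $z^3=\mu z$ with $z\neq0$ gives $\mu\ne0$ and $z_i^2\in\{0,\mu\}$. Thus $f'(z)-\mu I=\diag(3z^2-\mu)$ is invertible and \eqref{der} has rank $N-1$. Hence $[0:1]\notin\Sigma$, and $\Sigma$ is finite.

Let $c$ be a degenerate eigenvector, and let $0\ne v\perp c$ satisfy $Q(c)v=0$. At $[1:\beta]$ we have $f(c)=\lambda(c)c$, $f'(c)c=3\lambda(c)c$ and $f'(c)v=Dv+3\beta\diag(c^2)v$. So \eqref{der} annihilates both $c$ and $v$, and $[1:\beta]\in\Sigma$.
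\end{proof}

\section{Homotopy methods}

We use the following standard result; see \cite{CMY,AG}.

\begin{theorem}[Parametrized Sard theorem]\label{sard}
Let $M$ be a manifold and let $f$ be a smooth map from an open subset of $M\times\R^q$ to $\R^l$. If $0$ is a regular value of $f$, then it is a regular value of $f(\cdot,w)$ for almost all $w\in\R^q$.
\end{theorem}

We also use basic properties of semialgebraic sets \cite{BCR}. They are closed under projections. Their dimension does not increase under semialgebraic maps, and it is at most the dimension of an image plus the largest dimension of a fibre. A semialgebraic null set lies in an algebraic hypersurface. A bounded semialgebraic curve has finite length.

\subsection{The homotopy with random diagonal matrix}

Fix a real symmetric matrix $A_0$, for example $A_0=0$. In \eqref{H} take $A=A_0+\diag(K)$ with $K\in\R^N$. Write $\tilde H(x,\lambda,t,K)$ for $H$ regarded also as a function of $K$.

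\begin{lemma}\label{sing}
Let $D$ be irreducible. For $K$ outside a semialgebraic set of dimension at most $N-1$, the derivative of $\tilde H$ with respect to $(x,\lambda,K)$ is onto at every zero with $0\le t<1$.
\end{lemma}

\begin{proof}
Put $D_t=D+(1-t)A_0$, $w=(1-t)K+t\beta x^2-\lambda\mathbf 1$ and $M=D_t+\diag(w)$. At a zero we have $Mx=0$. Suppose that $(y,\sigma)\ne0$ is a left null vector of the derivative. The $K$-columns give $x_iy_i=0$ for all $i$, and the $x$-columns then give $My=\sigma x$. Multiplying by $x^\T$ gives $\sigma=0$. So $x$ and $y$ are null vectors of $M$ with disjoint nonempty supports $S$ and $S'$. We normalize $|y|=1$.

Fix $t$, $S$ and $S'$, and let $Z$ be the set of the remaining indices. We have $w_i=-(D_tx)_i/x_i$ on $S$ and $w_i=-(D_ty)_i/y_i$ on $S'$. Hence $K$ is a rational function of $(x,y,w_Z,\lambda)$. These variables range over a set of dimension at most
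\[
(|S|-1)+(|S'|-1)+|Z|+1=N-1 .
\]
If $D_t$ is irreducible, some row $i\notin S$ of $D_t$ has a nonzero entry in a column of $S$. Then $(D_tx)_i=0$ is a nontrivial linear condition on $x$, and the bound drops to $N-2$.

The matrix $D_t$ is irreducible for all but finitely many $t$, because an entry that is nonzero in $D$ vanishes for at most one $t$. Thus the semialgebraic set of offending pairs $(t,K)$ has dimension at most $N-1$, and so has its projection.
\end{proof}

An \emph{initial point} is a zero of $H$ with $t=0$. A \emph{path} is the component of an initial point in $H^{-1}(0)\cap\{0\le t<1\}$. We identify paths that differ by the symmetry $x\mapsto-x$.

\begin{theorem}\label{reg}
Let $D$ be irreducible, $\beta\in\R$ and $A_0$ symmetric. For all $K$ outside an algebraic hypersurface of $\R^N$:
\begin{enumerate}[(i)]
\item $0$ is a regular value of $H$ for $0\le t<1$, and the $N$ eigenvalues of $D+A$ are simple;
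\item every path is bounded and has finite length. It either converges to a point with $t=1$, which solves \eqref{P}, or joins two initial points with different eigenvalues.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Theorem \ref{sard} to $\tilde H$ and to $\tilde H|_{t=0}$, on the open sets where the derivative in $(x,\lambda,K)$ is onto. By Lemma \ref{sing}, for almost all $K$, $0$ is a regular value of both $H$ and $H|_{t=0}$. The latter means that the eigenvalues of $D+A$ are simple. The exceptional $K$ form a semialgebraic null set.

(ii) At a zero, $|x|=1$ and $|\lambda|\le\|D\|+\|A\|+|\beta|$. So a path is a bounded semialgebraic curve and has finite length. By (i) it is a compact arc or a half-open arc. A half-open arc has a limit, which must have $t=1$ because the path is closed in $\{t<1\}$. A compact arc joins two initial points. These cannot be $(\pm x,\lambda,0)$, for then $x\mapsto-x$ would map the arc to itself without a fixed point.
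\end{proof}

Call $A$ \emph{regular} if (i) holds; then (ii) holds as well. Since $A_0$ is arbitrary, Fubini's theorem recovers the tridiagonal and pentadiagonal results of \cite{ZH}, with no restriction on the grid or on the signs of the entries.

\subsection{One dimensional case}

\begin{theorem}\label{oneD}
Let $D$ be irreducible and tridiagonal, and let $A$ be diagonal and regular. The path starting at the $k$-th eigenpair of $D+A$ converges to a solution of \eqref{P}. Along the path and at its limit, $\lambda$ is the $k$-th smallest eigenvalue of
$D+(1-t)A+t\beta\diag(x^2)$. The $N$ limits are distinct, even up to sign.
\end{theorem}

\begin{proof}
The displayed matrix is irreducible and tridiagonal, so its eigenvalues are simple. The position of $\lambda$ among them is therefore locally constant on $H^{-1}(0)\cap\{0\le t\le1\}$. This excludes the second alternative of Theorem \ref{reg}(ii). The position is determined by $(\pm x,\lambda,t)$, so the limits are distinct.
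\end{proof}

\subsection{Two and higher dimensional cases}

We now show that the second alternative does occur.

\begin{definition}
A spider in the graph of $D$ is a set of seven vertices $o,a_j,b_j$ $(j=1,2,3)$ among which the edges are exactly $oa_j$ and $a_jb_j$.
\end{definition}

Every $m\times n$ grid with $m\ge5$ and $n\ge3$ contains a spider: take $o=(3,1)$ and go two steps left, right and up. So does every higher dimensional grid containing such a layer.

\begin{definition}
A two dimensional subspace $Y\subset\R^N$ is turning if
\begin{enumerate}[(a)]
\item every quadratic form on $Y$ is the restriction of a diagonal form on $\R^N$;
\item $Y$ has an orthonormal basis $u,v$ such that $e(\theta)=E(u\cos\theta+v\sin\theta)$ satisfies $e'>0$ on $[0,\pi/2]$.
\end{enumerate}
\end{definition}

Both conditions are open in $Y$.

\begin{lemma}\label{plane}
If $\beta\ne0$ and the graph of $D$ contains a spider, there is a diagonal matrix $K_0$ such that $\ker(D+K_0)$ is turning.
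\end{lemma}

\begin{proof}
\emph{Step 1: a turning plane supported on the spider.} Let $\omega=e^{2\pi i/3}$. For small $\zeta\in\mathbb C$ put
\[
z_j=\sqrt{\tfrac23}\;\frac{\omega^j+\sqrt2\,\zeta-\zeta^2\omega^{-j}}{1+|\zeta|^2},\qquad j=1,2,3.
\]
Then $\sum z_j^2=0$ and $\sum|z_j|^2=2$. Hence $c(\theta)=\operatorname{Re}(e^{i\theta}z)$ traverses, at unit speed, the unit circle of a plane $\alpha^\perp\subset\R^3$. We choose $\alpha$ smooth in $\zeta$, with $\alpha=(1,1,1)$ at $\zeta=0$.

Fix signs $\sigma_j$ such that the numbers $m_j=\sigma_jD_{a_jb_j}/D_{oa_j}$ are not all equal. For small real $\eta$ define
\[
s_j=\eta\alpha_j/D_{oa_j},\qquad w_j=s_j\mathbf e_{a_j}+\sigma_j\sqrt{1-s_j^2}\;\mathbf e_{b_j},\qquad Y=\Big\{\sum c_jw_j:\ \alpha^\T c=0\Big\},
\]
where $\mathbf e_i$ are the coordinate vectors. The three coordinates $x_{b_j}$ are pairwise nonproportional on $Y$. Their squares therefore span the quadratic forms on $Y$, which is (a).

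Put $d_j=w_j^\T Dw_j=D_{b_jb_j}+2\eta\alpha_jm_j+O(\eta^2)$ and $k_j=\|w_j\|_4^4=1+O(\eta^2)$. The $w_j$ have disjoint supports with no edges between them, so
\begin{gather*}
E\Big(\sum c_j(\theta)w_j\Big)=\mathrm{const}+\operatorname{Re}\big(h_1e^{2i\theta}+h_2e^{4i\theta}\big),\\
h_1=\sum\Big(\frac{d_j}4+\frac\beta8k_j|z_j|^2\Big)z_j^2,\qquad
h_2=\frac\beta{32}\sum k_jz_j^4=\frac{\sqrt2\,\beta}6\,\zeta+O(|\zeta|^2+\eta^2).
\end{gather*}
By the implicit function theorem, $h_2$ vanishes at some $\zeta(\eta)=O(\eta^2)$, and $\zeta\mapsto h_2$ is a local diffeomorphism there. At this point
\[
h_1=\tfrac16\sum(D_{b_jb_j}+2\eta m_j)\,\omega^{2j}+O(\eta^2).
\]
Since the $m_j$ are real and not all equal, $\sum m_j\omega^{2j}\ne0$. So we can fix a small $\eta\ne0$ for which this value, call it $h_*$, is nonzero.

Now move $\zeta$ so that $h_2=-i\epsilon h_*^2$, with $\epsilon>0$ small. Shift $\theta$ so that the $h_1$-term becomes $-|h_1|\cos2\theta$. The shift replaces $h_2$ by $h_2|h_1|^2/h_1^2=-i\epsilon|h_*|^2(1+o(1))$. Hence
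\begin{align*}
e'(\theta)&=2|h_1|\sin2\theta+a\cos4\theta+b\sin4\theta\\
&=a+\sin2\theta\,\big(2|h_1|-2a\sin2\theta+2b\cos2\theta\big),
\end{align*}
with $a>0$ and $a,b=O(\epsilon)$. This proves (b).

\emph{Step 2: $Y$ is a kernel on the spider.} Let $T$ be the vertex set of the spider. Both entries of $w_j$ are nonzero. We can thus choose a diagonal $K_T$ such that the $\{a_j,b_j\}$-block of $S_0=D_{TT}+K_T$ annihilates $w_j$ for each $j$. These blocks have rank one.

Let $S_0x=0$. Pairing with $w_j$ gives $\eta\alpha_jx_o=0$, so $x_o=0$. The blocks then force $x=\sum c_jw_j$, and row $o$ reads $\eta\alpha^\T c=0$. Thus $\ker S_0=Y$.

\emph{Step 3: the other vertices.} Let $O$ be the complement of $T$. Let $K_0$ equal $\rho^{-1}I$ on $O$ and $K_T+K'$ on $T$, with $\rho>0$ small and $K'$ diagonal. Eliminating $x_O=-\rho(I+\rho D_{OO})^{-1}D_{OT}x_T$ reduces $(D+K_0)x=0$ to $Sx_T=0$, where
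\[
S=S_0+K'-\rho D_{TO}(I+\rho D_{OO})^{-1}D_{OT}.
\]
A symmetric matrix near $S_0$ has a two dimensional kernel exactly when its Schur complement onto $Y$ vanishes. At $(\rho,K')=0$, the derivative of this complement in $K'$ is the restriction of the form $K'$ to $Y$. By (a) this derivative is onto. The implicit function theorem gives $K'(\rho)\to0$ with $\dim\ker S=2$. Then $\ker(D+K_0)\to Y$ as $\rho\to0$, so this kernel is turning for small $\rho$.
\end{proof}

\begin{theorem}\label{loss}
Let $\beta\neq0$ and let the graph of $D$ contain a spider. There is an open set $\mathcal A$ of symmetric matrices, containing a diagonal matrix, such that for every regular $A\in\mathcal A$ two initial points with different eigenvalues lie on the same path. Hence at most $N-2$ of the $N$ initial eigenpairs lead to $t=1$.
\end{theorem}

\begin{proof}
Take $K_0$ from Lemma \ref{plane}. Put $M=D+K_0$, $Y=\ker M$ and $\xi(\theta)=u\cos\theta+v\sin\theta$. Choose an interval $I=[-\delta,\pi/2+\delta]$, with $\delta>0$ small, on which $e'>0$. By (a) there is a diagonal $Z_0$ with $\xi^\T Z_0\xi=\cos2\theta$, and therefore $\xi'^\T Z_0\xi=-\sin2\theta$. For symmetric $Z$ near $Z_0$, substitute
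\[
A=K_0+\epsilon Z,\qquad t=\epsilon\sigma,\qquad\lambda=\epsilon\mu,\qquad x=\frac{\xi+\epsilon y}{|\xi+\epsilon y|},\quad y\in Y^\perp,
\]
in the first $N$ equations of \eqref{H}, and divide by $\epsilon$. The result extends smoothly to $\epsilon=0$. As $K_0\xi=-D\xi$, it reads there
\[
My+\sigma(D\xi+\beta\xi^3)-\mu\xi+Z\xi=0 .
\]
This system is affine in $(y,\sigma,\mu)$. Its linear part is invertible, because $M$ is invertible on $Y^\perp$ and $\xi'^\T(D\xi+\beta\xi^3)=e'\neq0$. For $Z=Z_0$, pairing with $\xi'$ gives $\sigma=\sin2\theta/e'(\theta)$.

The implicit function theorem gives solutions for all $(\epsilon,Z)$ near $(0,Z_0)$, which are $C^1$-close on $I$ to this one. So $\sigma$ still has simple zeros near $0$ and $\pi/2$, and is positive between them. For a fixed small $\epsilon>0$ we obtain an arc of zeros of $H$ in $0\le t<1$. It joins two initial points whose vectors are close to $u$ and $v$. For regular $A$ their eigenvalues differ. Take $\mathcal A=\{K_0+\epsilon Z: Z\text{ near }Z_0\}$.
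\end{proof}

The set $\mathcal A$ meets the diagonal, block tridiagonal and pentadiagonal families in nonempty open sets. So in the two dimensional setting of \cite{ZH}, paths are lost with positive probability whenever the random entries have an everywhere positive density. The order preserving property of Theorem \ref{oneD} fails along these paths.

\subsection{The homotopy with random descent steps}

In this subsection $D$ is any real symmetric matrix, $\beta$ is any real number, and $p\in\{0,\dots,d\}$. The letters $C$ and $a$ denote positive constants that may change from line to line. They never depend on the number of steps $L\ge1$ or on the random choices.

\subsubsection{Construction}

Let $\kappa=3\|D\|+4|\beta|$ and fix $\tau>0$ with $\tau\kappa\le1/5$. Let $\mathcal T$ be the set of real Toeplitz matrices of order $N$ with entries in $[-1/N,1/N]$. This is a cube of dimension $2N-1$, and $\|B\|\le1$ for $B\in\mathcal T$. For $x\in\Sp$ and $0\le t\le1$ define
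\[
v_B(x)=g(x)+\frac{|g(x)|^2}{1+|g(x)|^2}\,\Pi_xBx,\qquad
F_{B,t}(x)=\frac{x-t\tau v_B(x)}{|x-t\tau v_B(x)|},\qquad F_B=F_{B,1}.
\]
These are smooth odd maps of $\Sp$ to itself.

Choose the following independently: matrices $B_1,B_2,\dots$ uniformly in $\mathcal T$; a matrix $U\in\R^{N\times(p+1)}$ uniformly among those with orthonormal columns; and a standard Gaussian matrix $W\in\R^{N\times p}$. Fix a smooth $\chi:\R\to[0,1]$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $L\le s\le L+1$, $L=0,1,\dots$, put
\[
\Phi_s=F_{B_{L+1},\chi(s-L)}\circ F_{B_L}\circ\dots\circ F_{B_1}.
\]
Thus $\Phi_0$ is the identity, and $\Phi_s(x)$ is smooth in $(x,s)$. The homotopy is
\begin{equation}\label{G}
G(y,s)=W^\T\Phi_s(Uy)=0,\qquad y\in S^p,\quad s\ge0,
\end{equation}
where $S^p$ is the unit sphere of $\R^{p+1}$. At $s=0$ it is the linear system $W^\T Uy=0$. For $p=0$ there are no equations.

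An \emph{orbit} is any sequence $x_0,\dots,x_L\in\Sp$ with $x_j=F_{B_j}(x_{j-1})$ and $B_j\in\mathcal T$. Its residuals are $r_j=|g(x_j)|$. The orbit of a zero $y$ of $G(\cdot,L)$ is $x_j=\Phi_j(Uy)$.

\subsubsection{Estimates for the orbits}

Since $E$ is real analytic on a compact manifold, it has finitely many critical values. Let $\Delta(e)$ be the distance from $e\in\R$ to the nearest one. The {\L}ojasiewicz inequality \cite{Lo} and compactness give $\vartheta\in(0,1)$ such that
\begin{equation}\label{loj}
\Delta(E(x))^\vartheta\le C|g(x)|\qquad(x\in\Sp).
\end{equation}
If all eigenvectors are nondegenerate, then $\Cr$ is finite and $\dist(x,\Cr)\le C|g(x)|$. In that case \eqref{loj} holds with $\vartheta=1/2$.

\begin{lemma}\label{desc}
There is a constant $R$, independent of $L$, such that every orbit satisfies, for $j<L$:
\begin{enumerate}[(i)]
\item $E(x_{j+1})\le E(x_j)-\frac\tau4r_j^2$, \ $\dist(x_j,x_{j+1})\le\frac32\tau r_j$, \ and $\frac12r_j\le r_{j+1}\le2r_j$;
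\item $\sum_{j<L}r_j\le R$;
\item $\min_{j<L}r_j\le Ce^{-aL}$, if all eigenvectors are nondegenerate.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At $x\in\Sp$, the function $\tilde E(z)=E(z/|z|)$ has gradient $g$ and Hessian $Q-gx^\T-xg^\T$. We have $\|Q\|\le2\|D\|+3|\beta|$, $g\perp x$ and $|g|\le\|D\|+|\beta|$. So this Hessian has norm at most $\kappa$. By homogeneity the same bound holds on $|z|\ge1$. Moreover $g$ is $\kappa$-Lipschitz for $\dist$.

The vector $v=v_{B_{j+1}}(x_j)$ is orthogonal to $x_j$, and $|v-g(x_j)|\le r_j/2$. Taylor's formula for $\tilde E$ gives
\[
E(x_{j+1})\le E(x_j)-\tfrac\tau2r_j^2+\tfrac98\kappa\tau^2r_j^2\le E(x_j)-\tfrac\tau4r_j^2 .
\]
The arc from $x_j$ to $x_{j+1}$ has length at most $\tau|v|\le\frac32\tau r_j$. On this arc $g$ differs from $g(x_j)$ by at most $\frac3{10}r_j$.

(ii) Each value $e\in[E(x_{j+1}),E(x_j)]$ is attained on that arc. So \eqref{loj} gives $1\le Cr_j\Delta(e)^{-\vartheta}$ for almost all such $e$. Integrating in $e$ and using (i), we get
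\[
r_j\le C\int_{E(x_{j+1})}^{E(x_j)}\Delta(e)^{-\vartheta}\,de .
\]
These intervals do not overlap, and $\Delta^{-\vartheta}$ is integrable on the range of $E$.

(iii) By (i) and \eqref{loj}, $E(x_{j+1})\le E(x_j)-b\,\Delta(E(x_j))$ for some $b\in(0,1)$. If there are $k$ critical values, they and the midpoints between neighbouring ones cut $\R$ into $2k$ intervals. The monotone sequence $E(x_j)$ stays in one of these for at least $L/(2k)$ consecutive indices.

Let $e$ be the critical endpoint of this interval. During the stay, $|E(x_j)-e|$ either shrinks by a factor at most $1-b$ at every step, or grows by a factor at least $1+b$ at every step. As it is bounded, it is at most $Ce^{-aL}$ at two consecutive indices at one end of the stay, provided $L$ is large. The first inequality of (i) finishes the proof.
\end{proof}

\begin{lemma}\label{dens}
If $g(x)\ne0$ and $B$ is uniform in $\mathcal T$, then $F_B(x)$ has a density with respect to $\vol$ that is at most $C|g(x)|^{-2d}$.
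\end{lemma}

\begin{proof}
Suppose $z^\T Bx=0$ for all Toeplitz $B$. Then all coefficients of the Laurent polynomial $(\sum z_iX^i)(\sum x_jX^{-j})$ vanish, so $z=0$. Hence the linear map $B\mapsto\Pi_xBx$ is onto $x^\perp$. By compactness of $\Sp$, its $d$-th singular value is bounded below. So $\Pi_xBx$ has a density on $x^\perp$ that is bounded uniformly in $x$.

In $\tau v_B(x)$ this vector is multiplied by a factor of at least $|g(x)|^2/C$. Finally, $w\mapsto(x+w)/|x+w|$ is injective on $x^\perp$, and its Jacobian is bounded below on bounded sets.
\end{proof}

For $c\in\Cr$ we have $F_B(c)=c$ and $F_B'(c)=I-\tau Q(c)$ on $c^\perp$, whatever $B$ is. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of this symmetric map. They lie in $[4/5,6/5]$. Put
\[
J(c)=\prod_{i=1}^d\max(1,\mu_i),\qquad J_p(c)=\mu_1\cdots\mu_p=\|\Lambda^pF_B'(c)\|.
\]
Here $\|\Lambda^pM\|$ is the product of the $p$ largest singular values of $M$, and equals $1$ for $p=0$. Both functions are continuous on $\Cr$. Exactly $\ind c$ of the $\mu_i$ exceed $1$, and exactly $\nul c$ of them equal $1$. Therefore
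\begin{equation}\label{gap}
J_p(c)\le J(c),\quad\text{with equality if and only if }c\in\Cr_p .
\end{equation}

The next lemma adapts the volume lemma of \cite{BR}. It allows $c$ to be degenerate.

\begin{lemma}\label{vol}
Let $c\in\Cr$ and $\delta>0$. There are a neighbourhood $O$ of $c$ and a constant $C$ such that, for all $\ell\ge1$ and all $B_1,\dots,B_{\ell-1}\in\mathcal T$,
\[
\vol\{x_0:\ x_0,\dots,x_{\ell-1}\in O\}\le C\big(e^\delta/J(c)\big)^\ell .
\]
\end{lemma}

\begin{proof}
Let $m=\ind c$. If $m=0$, then $J(c)=1$ and there is nothing to prove. Otherwise take coordinates $(\xi,\eta)\in\R^m\times\R^{d-m}$ centred at $c$ in which
\[
F_B'(c)=\diag(M_+,M_-),\qquad M_+=\diag(\mu_1,\dots,\mu_m),\qquad\|M_-\|\le1 .
\]
Note that $\det M_+=J(c)$. Choose $\epsilon>0$ such that $\mu_m\ge1+4\epsilon$, and such that every matrix within $2\epsilon$ of $M_+$ has determinant at least $e^{-\delta}J(c)$. Let $O$ be a small coordinate ball on which $\|F_B'-F_B'(c)\|\le\epsilon$ for all $B\in\mathcal T$.

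Suppose $|\eta|\le|\xi|$, and let $(\xi',\eta')$ be the image of $(\xi,\eta)$ under a matrix within $\epsilon$ of $F_B'(c)$. Then
\[
|\xi'-M_+\xi|\le2\epsilon|\xi|,\qquad|\eta'|\le(1+2\epsilon)|\xi|\le|\xi'| .
\]
This applies to tangent vectors. By convexity it also applies to differences of points of $O$.

Fix the $\eta$-coordinate of $x_0$, and consider the open set of those $\xi$ for which $x_0,\dots,x_{\ell-1}\in O$. The estimate for differences shows that the map from $\xi$ to the $\xi$-coordinate of $x_{\ell-1}$ is injective on this set. The estimate for tangent vectors shows that its derivative is a product of $\ell-1$ matrices, each within $2\epsilon$ of $M_+$. Its image is bounded. Hence the set has measure at most $C(e^\delta/J(c))^{\ell-1}$. Integrate over $\eta$.
\end{proof}

For an orbit and $\varepsilon>0$, let $n_\varepsilon$ be the number of indices $0\le j<L$ with $\dist(x_j,\Cr_p)\ge\varepsilon$. The distance to the empty set is taken to be infinite. The following lemma is the key estimate. It says that, on average, the growth of $p$-dimensional volume near an eigenvector is offset by the improbability of staying there, with room to spare outside $\Cr_p$.

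\begin{lemma}\label{key}
Let $x_0$ be uniform on $\Sp$ and independent of the random $B_j$. For every $\varepsilon>0$ there is $\gamma>0$ such that, for every $\delta>0$,
\[
\mathbb E\Big[e^{\gamma n_\varepsilon}\prod_{j=0}^{L-1}\|\Lambda^pF_{B_{j+1}}'(x_j)\|\Big]\le Ce^{3\delta L},
\]
where $C$ may depend on $\varepsilon$ and $\delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: a cover of $\Cr$.} By \eqref{gap} and compactness, there is $\gamma>0$ such that $J_p(c)\le e^{-\gamma}J(c)$ for all $c\in\Cr$ with $\dist(c,\Cr_p)\ge\varepsilon/2$. Define
\[
\omega_B(x)=\|\Lambda^pF_B'(x)\|\cdot\begin{cases}e^\gamma,&\dist(x,\Cr_p)\ge\varepsilon,\\1,&\text{otherwise.}\end{cases}
\]
We must bound the expectation of $\prod_j\omega_{B_{j+1}}(x_j)$.

Every $c\in\Cr$ has an open neighbourhood on which Lemma \ref{vol} holds and $\omega_B\le e^\delta J(c)$ for all $B\in\mathcal T$. Indeed, if $\dist(c,\Cr_p)<\varepsilon/2$, the factor $e^\gamma$ is absent near $c$. Otherwise it is absorbed by the choice of $\gamma$. Cover $\Cr$ by finitely many such neighbourhoods $O_1,\dots,O_k$, and let $J^{(1)},\dots,J^{(k)}$ be the corresponding values of $J$. Put also $O_0=\Sp$ and $J^{(0)}=1$.

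By compactness there is $\rho>0$ with the following property: if $|g(x)|\le2\rho$, then the closed ball of radius $3\tau\rho$ about $x$ lies in some $O_i$ with $i\ge1$.

\emph{Step 2: cutting an orbit into blocks.} Call an index $j$ \emph{active} if $r_j\ge\rho/L$. Scan $j=0,\dots,L-1$, and end the current block as soon as the sum of $r_j$ over its active indices reaches $\rho$. The final block ends at $L-1$. By Lemma \ref{desc}(ii) there are at most $q=\lfloor R/\rho\rfloor+1$ blocks. Every block other than the final one ends at an active index.

Within a block, omit the last index. The remaining residuals sum to at most $2\rho$, since the active and the inactive ones each contribute at most $\rho$. By Lemma \ref{desc}(i), the points of a block of length at least two therefore lie in a single $O_i$ with $i\ge1$. We label the block with such an $i$. Blocks of length one get the label $0$.

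A \emph{pattern} is a list of at most $q$ pairs $(\ell_b,i_b)$ of lengths and labels, with $\sum\ell_b=L$, and with $i_b=0$ exactly when $\ell_b=1$. There are at most $CL^q$ patterns. For a given pattern, let $\mathcal E$ be the event that the points of the $b$-th block lie in $O_{i_b}$ for every $b$, and that every nonfinal block ends at an active index. We have just shown that these events cover all outcomes.

\emph{Step 3: one pattern.} Since $\omega_B$ is bounded, on $\mathcal E$ we have
\begin{equation}\label{up}
\prod_j\omega_{B_{j+1}}(x_j)\le Ce^{\delta L}\prod_b\big(J^{(i_b)}\big)^{\ell_b}.
\end{equation}
Suppose that block $b\ge2$ starts at index $j$. The requirements on the earlier blocks depend only on $x_0,B_1,\dots,B_{j-1}$, and they include $r_{j-1}\ge\rho/L$. Condition on these variables, assuming that the requirements hold, and also on $B_{j+1},B_{j+2},\dots$. By Lemma \ref{dens}, $x_j$ then has density at most $CL^{2d}$. By Lemma \ref{vol}, the block stays in $O_{i_b}$ with conditional probability at most
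\[
CL^{2d}\big(e^\delta/J^{(i_b)}\big)^{\ell_b}.
\]
This bound is trivial for the label $0$. It also holds for the first block, because $x_0$ is uniform. Multiplying over the blocks gives
\begin{equation}\label{down}
\mathbb P(\mathcal E)\le CL^{2dq}e^{\delta L}\prod_b\big(J^{(i_b)}\big)^{-\ell_b}.
\end{equation}
The products over $b$ in \eqref{up} and \eqref{down} cancel. Summing over the patterns, the expectation is at most $CL^{(2d+1)q}e^{2\delta L}\le Ce^{3\delta L}$.
\end{proof}

\subsubsection{Regularity and convergence of the paths}

We need Crofton's formula on the sphere \cite{Ho} in the following form. Let $f:S^p\to\Sp$ be smooth, let $w\ge0$ be a Borel function on $S^p$, and let $W\in\R^{N\times p}$ be standard Gaussian. Then
\begin{equation}\label{crof}
\mathbb E\sum_{y:\,W^\T f(y)=0}w(y)=2\int_{S^p}w(y)\,\|\Lambda^pf'(y)\|\,dy,
\end{equation}
where $dy$ is the uniform probability measure. This is the usual formula, applied to the open set on which $f$ is an immersion. By Theorem \ref{sard}, almost surely no zero lies outside that set. For $p=0$ the formula is trivial.

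\begin{theorem}\label{main}
Let $D$ be real symmetric, $\beta\in\R$ and $0\le p\le N-1$.
\begin{enumerate}[(i)]
\item Almost surely, $0$ is a regular value of the homotopy $G$ in \eqref{G}, and $G(\cdot,0)$ has exactly two zeros $\pm y_0$. The component of $(y_0,0)$ in $G^{-1}(0)$ is a smooth half-line along which $s\to\infty$. In particular it reaches every level $s=L$ after finite length.
\item For every $\varepsilon>0$ there are $C,a>0$ such that the following holds with probability at least $1-Ce^{-aL}$. For every zero of $G(\cdot,L)$, all but at most $\varepsilon L$ of the orbit points $x_0,\dots,x_{L-1}$ lie within $\varepsilon$ of $\Cr_p$.
\item Suppose that all eigenvectors are nondegenerate, as is the case for all but finitely many $\beta$. There are $C,a>0$ such that the following holds with probability at least $1-Ce^{-aL}$. For every zero of $G(\cdot,L)$, any point $\hat x$ of smallest residual among $x_0,\dots,x_{L-1}$ lies within $Ce^{-aL}$ of an eigenvector of Morse index exactly $p$.
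\end{enumerate}
Almost surely, the conclusions of (ii) and (iii) hold for all large $L$. In case (iii), the paths for $p=0,\dots,N-1$ therefore yield $N$ real eigenpairs that are distinct even up to sign.
\end{theorem}

\begin{proof}
(i) Fix $U$ and the $B_j$. Since $\Phi_s(Uy)\ne0$, the derivative of $G$ with respect to $W$ is onto. By Theorem \ref{sard}, for almost all $W$, $0$ is a regular value of both $G$ and $G(\cdot,0)$. Also $W^\T U$ has rank $p$ almost surely.

Thus $G^{-1}(0)$ is a one dimensional manifold, closed in $S^p\times[0,\infty)$, with boundary $\{(\pm y_0,0)\}$. If the component of $(y_0,0)$ were compact, it would be an arc ending at $(-y_0,0)$. Since $G$ is odd in $y$, the map $y\mapsto-y$ would send this arc to itself without a fixed point, which is impossible. So the component is a closed embedded half-line. It leaves every compact set, that is, $s\to\infty$.

(ii) Condition on $U$ and the $B_j$. Apply \eqref{crof} with $f(y)=\Phi_L(Uy)$ and $w=e^{\gamma n_\varepsilon}$, where $\gamma$ comes from Lemma \ref{key}. By the chain rule,
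\[
\|\Lambda^pf'(y)\|\le\prod_{j<L}\|\Lambda^pF_{B_{j+1}}'(x_j)\| .
\]
For each fixed $y$, the point $x_0=Uy$ is uniform on $\Sp$ and independent of the $B_j$. Fubini's theorem and Lemma \ref{key} give
\[
\mathbb E\sum_{y:\,G(y,L)=0}e^{\gamma n_\varepsilon}\le Ce^{3\delta L}.
\]
By Markov's inequality, a zero with $n_\varepsilon>\varepsilon L$ exists with probability at most $Ce^{(3\delta-\gamma\varepsilon)L}$. Take $\delta=\gamma\varepsilon/6$.

(iii) The assertion about $\beta$ is Theorem \ref{nondeg}. Under the hypothesis, $\Cr$ is finite and $\Cr_p$ consists of the eigenvectors of index $p$. Let $\hat x=x_i$. By Lemma \ref{desc}(iii), $r_i\le Ce^{-a_0L}$ for some $a_0>0$. So $\hat x$ lies within $Ce^{-a_0L}$ of some $c\in\Cr$.

Put $b=\min(1/2,a_0/2)$. At least $bL$ indices $j\in\{0,\dots,L-1\}$ satisfy $|j-i|\le bL$. By Lemma \ref{desc}(i), $r_j\le2^{|j-i|}r_i$. So the residuals at these indices sum to at most $Ce^{-a_0L/2}$, and all the corresponding points lie within $Ce^{-a_0L/2}$ of $c$.

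Apply (ii) with $\varepsilon$ smaller than $b$ and smaller than half the least distance between distinct points of $\Cr$. On the event in (ii), one of these points is also within $\varepsilon$ of $\Cr_p$. For $L$ beyond a deterministic threshold, this forces $c\in\Cr_p$. Smaller $L$ are covered by enlarging $C$.

The final assertions follow from the Borel--Cantelli lemma and from $\ind(-c)=\ind c$.
\end{proof}

\begin{remark}
The eigenvector approached in (iii) may depend on $L$ and on the random choices; only its index is prescribed. For the finitely many exceptional $\beta$, part (ii) still applies, but we do not claim that different $p$ give different eigenvectors.
\end{remark}

\section{Algorithm}

Theorem \ref{main} suggests the following procedure. The values of $p$ can be treated independently and in parallel.

\begin{enumerate}
\item Choose $p$ and a step size $\tau$ with $\tau(3\|D\|+4|\beta|)\le1/5$. Draw $U$ and $W$, and solve $W^\T Uy_0=0$, $|y_0|=1$.
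\item Follow the zero curve of \eqref{G} from $(y_0,0)$ by an arclength predictor--corrector method \cite{AG}. Draw each $B_j$ when it is first needed, and keep it afterwards. The parameter $s$ need not be monotone along the curve.
\item When the curve first reaches an integer level $L\ge1$, select the orbit point $\hat x$ of smallest residual.
\item Try Newton's method for \eqref{P} from $(\hat x,\lambda(\hat x))$, with a fixed limit on the number of iterations. Stop if it meets the required tolerance at a point of index $p$. Otherwise continue with step 2.
\end{enumerate}

Assume the hypothesis of Theorem \ref{main}(iii), a positive tolerance and exact path following. Then the procedure almost surely stops at a finite level, since Newton's method converges locally at each nondegenerate eigenpair.

One descent step costs a multiplication by $D$ and a Toeplitz multiplication. The map $\Phi_L$ can expand exponentially in $L$, so an implementation should keep all orbit points as unknowns, as in multiple shooting. The Jacobian is then block bidiagonal apart from the boundary conditions. We have not bounded the length of the curve, and we report no numerical experiments.

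\section{Conclusion}

For irreducible $D$, a random diagonal matrix suffices to make the homotopy of Zhang and Huo regular. In one dimension it then delivers $N$ distinct eigenpairs, in order. On grids of size at least $5\times3$ and for $\beta\ne0$, it loses paths for an open set of perturbations. Using the number of random descent steps as the parameter removes this defect: for every symmetric $D$ and all but finitely many $\beta$, path following almost surely finds a real eigenpair of each Morse index. Quantitative bounds on the cost remain open.

\end{document}
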